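# On optimal attraction radii in stochastic stabilization of non-holonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled controller can hold a noisy system only within some radius of its target. This work determines the smallest such radius, up to constant factors, when it is measured by the long-run $p$-th moment of the state, for every $p\ge1$. The systems are driftless and non-holonomic, have bounded controls, and satisfy a uniform controllability condition away from the target. The target is a regular point. The noise is small and non-degenerate, and is either bounded or Brownian. If the sampling time does not exceed the radius, the radius is a power of the noise level, and a recursion over Lie brackets computes the exponent. The exponent depends on the degree of non-holonomy at $p=1$ and on the derived length for large $p$. In between, the shapes of the brackets enter. The lower bound covers all causal policies, and a memoryless feedback attains it. The dependence on slower sampling is found for the mean radius, and for all moments in a class of systems that includes the non-holonomic integrator.

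## I. Introduction

Sample-and-hold stabilization by non-smooth control Lyapunov functions originates with Clarke, Ledyaev, Sontag and Subbotin [2]. Osinenko, Yaremenko and Malaniya [1] carried it over to systems with bounded noise, after Itô processes with smooth Lyapunov functions had been treated in [3]. The main theorem of [1] attaches two radii to a feedback. One attracts the state almost surely, and the other bounds its mean norm. Both are upper estimates for one design. This suggests a question: *how small can any controller make such a radius, and how does the answer change on the way from the mean to higher moments?*

The closest results known to us concern motion planning. Jean and Prandi [5] found the order of the control effort needed to keep a system with known drift near a point or a curve. They measure deviations in the sub-Riemannian distance, and bracket lengths then determine the answer. Motta and Prandi [6] obtained explicit constants for distributions of corank one. On the stochastic side, small-noise limits of ergodic control problems are studied in [7]. Letting an error accumulate and then removing it at once is familiar from event-based control [8].

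With the Euclidean norm used in [1], a further choice appears. A robot can remove a small error by a few large loops or by many small ones. Low moments favor the first option and high moments the second. For an iterated Lie bracket, the choice can be made separately at each level of the iteration.

**Contribution.** We encode these choices in an exponent $\beta(p)$ and prove that no other way of controlling the system does better. Under the assumptions of Section III, and with fast sampling, the optimal radius at noise level $\varepsilon$ has order
$$\varepsilon^{1/(p+1-\beta(p))}\ \text{ for bounded noise},\qquad \varepsilon^{2/(p+2-\beta(p))}\ \text{ for Brownian noise}.$$
The main step is Lemma 5, an estimate of ball–box type for the weighted length $\int|x|^p|u|\,dt$. Its proof eliminates directions one after another, as in Sussmann's product expansion [9]. Unlike in the classical ball–box theorem [4], the weights of the brackets change during the elimination.

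**Table of notation**

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm |
| $e^{tY}$, $\mathrm{ad}_YZ$ | Flow of $Y$; the bracket $[Y,Z]$ |
| $Y\Phi$ | Derivative of $\Phi$ along $Y$ |
| $c,C$ | Positive constants independent of the noise level, sampling time, policy and state |
| $a\asymp b$ | $cb\le a\le Cb$ |

**Structure of the paper.** Section II gives the definitions. Sections III and IV treat bounded and Brownian noise, and Section V works out two systems. The proofs are in the appendix.

## II. Preliminaries

Consider the driftless case of the model in [1]:
$$dX_t=G(X_t)U_t\,dt+\sigma(X_t,U_t)Z_t\,dt,\qquad |Z_t|\le\varepsilon. \tag{1}$$
Here $X_t\in\mathbb R^n$ and $U_t\in\mathbb U\subset\mathbb R^m$ with $m<n$. The matrix $G$ has columns $g_1,\dots,g_m$.

A *policy* keeps $U_t$ constant on each interval $[j\delta,(j+1)\delta)$, where $0<\delta\le1$. It chooses the value from the past, possibly at random. A *feedback* is a policy $U_{j\delta}=\mu(X_{j\delta})$ with Borel $\mu$. A *move* of length $t$ is the flow of $Gu$ over time $t$, where $u$ is a unit vector.

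**Definition 1 (Attraction radius).** For $p\ge1$, the attraction radius of order $p$ of a policy is
$$R_p:=\sup_Z\ \limsup_{T\to\infty}\Big(\frac1T\int_0^T\mathbb E|X_t|^p\,dt\Big)^{1/p}.$$
The supremum is over measurable processes with $|Z_t|\le\varepsilon$. They may depend on the state and the control.

**Remark 1.** Without the time average, the moments would not differ for a feedback under deterministic noise. All of them would equal $\limsup_t|X_t|$.

A *bracket* is a formal expression, either a generator $g_i$ or $[A,B]$ with brackets $A,B$. It also denotes the corresponding vector field. Its *length* $\ell$ is the number of generators in it. Its *depth* $d$ is $0$ for a generator and $1+\max\{d(A),d(B)\}$ for $[A,B]$. A *chain* is a bracket with $\ell=d+1$.

The *degree of non-holonomy* $s$ is the least integer such that the brackets of length at most $s$ span $\mathbb R^n$ at the origin. The *derived length* $k$ is defined in the same way with depth in place of length. Thus $1\le k\le s-1$.

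**Definition 2 (Weights).** Fix $p\ge0$. For $0<\kappa\le p+1$, put $w_{g_i}(\kappa):=1$ and
$$w_{[A,B]}(\kappa):=\max\Big\{1,\ \min_{\kappa',\theta}\big(\kappa+\theta\,(w_A(\kappa')+w_B(\kappa')-\kappa')\big)\Big\}. \tag{2}$$
The minimum is over $\kappa\le\kappa'\le p+1$ and $\kappa/\kappa'\le\theta\le1$.

Informally, at distance $f$ from the origin, a cost $f^\kappa$ buys a displacement $f^{w_Y(\kappa)}$ along $Y$. Formula (2) spends this cost on loops of scale $f^\theta$, each costing $f^{\theta\kappa'}$.

**Definition 3 (Cost exponent).** Let
$$\beta_Y:=\max\{\kappa:w_Y(\kappa)=1\},\qquad \mathcal E^p_\kappa(x):=\operatorname{span}\{Y(x):\beta_Y\ge\kappa\}.$$
The cost exponent of the system is
$$\beta(p):=\max\{\kappa:\mathcal E^p_\kappa(0)=\mathbb R^n\}.$$
A point is *regular* if each $\mathcal E^p_\kappa$ has constant dimension near it.

By Lemma 1, these maxima exist and each $\mathcal E_\kappa^p$ involves finitely many brackets.

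Finally, let $q=1$ for bounded noise and $q=2$ for Brownian noise. For $\alpha\in[0,1]$, define
$$r_\alpha:=(\varepsilon^q\delta^\alpha)^{1/(p+q-\beta(p-\alpha))}. \tag{3}$$
Note that $r_0$ does not depend on $\delta$.

## III. Main theorem

**Theorem 1.** Let $p\ge1$ and $q=1$, and assume the following about system (1).

> **(A1)** The $g_i$ are smooth and globally Lipschitz. At the origin, they are linearly independent and their brackets span $\mathbb R^n$. The set $\mathbb U$ is a compact neighborhood of $0$. The matrix $\sigma$ is bounded, continuous and uniformly Lipschitz in $x$, and $\sigma\sigma^\top\ge cI$.
>
> **(A2)** For each $a>0$ there are $N$ and $c>0$ such that any $x$ with $|x|\ge a$ can be taken to a point of norm at most $|x|-c$ by $N$ moves of length at most $1$.
>
> **(A3)** The origin is regular.

Then each of the following holds for all sufficiently small $\varepsilon$, uniformly in $\delta\in(0,1]$ and in the initial state.

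> **(C1)** For each fixed $\alpha\in[0,1]$, every policy has $R_p\ge c\,r_\alpha$.
>
> **(C2)** If $\delta\le r_0$, some feedback has $R_p\le Cr_0$.
>
> **(C3)** If $p=1$ or $s=k+1$, then for every $\delta$ some feedback has $R_p\le C\max_\alpha r_\alpha$. The maximum is attained in $\{0,1,p-k\}\cap[0,1]$.

In particular, the bounds in (C2) and (C3) are optimal up to constant factors.

**Corollary 1.** For all $p\ge0$,
$$\max\Big\{p+1-k,\frac{p+1}{s}\Big\}\le\beta(p)\le\max\Big\{p+1-k,\frac{p+1}{k+1}\Big\}, \tag{4}$$
and $\beta(p)=(p+1)/s$ for $p\le1$. Hence, under (A1)–(A3), the optimal mean radius has order
$$\varepsilon^{s/(2s-2)}+(\varepsilon\delta)^{s/(2s-1)}.$$
For $p\ge k$ and $\delta\le\varepsilon^{1/k}$, the optimal radius has order $\varepsilon^{1/k}$.

**Remark 2.** Assumption (A3) holds for left-invariant systems on Lie groups, since every family of brackets then has constant rank. In general, the regular points contain an open dense subset of the region where the brackets span. Indeed, if brackets of length at most $s$ span on an open set, Lemma 1(c) shows that each $\mathcal E^p_\kappa$ is either all of $\mathbb R^n$ there or generated by brackets of depth less than $s$. There are only finitely many such families.

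**Remark 3.** Assumption (A2) serves only to bring the state close to the origin. By Chow's theorem and compactness, it holds for periodic fields whose brackets span everywhere. Any germ with spanning brackets has such an extension. To obtain one, extend it to a torus, approximate the extension by a bracket-generating system [11], and glue with a cutoff near the origin.

**Remark 4.** The feedback in (C2) and (C3) makes a one-step descent on a continuous, possibly non-smooth, Lyapunov function constructed in Lemma 4. It depends on $p$, $\varepsilon$ and $\delta$. We do not claim that the inf-convolution feedback of [1] is optimal.

## IV. Itô processes

Now let $B_t$ be a standard Brownian motion and consider
$$dX_t=G(X_t)U_t\,dt+\varepsilon\sigma(X_t,U_t)\,dB_t. \tag{5}$$
The radius $R_p$ is defined as before, without the supremum over $Z$.

**Theorem 2.** Under (A1)–(A3), claims (C1)–(C3) hold for (5) with $q=2$. For the feedbacks in (C2) and (C3), the same upper bounds hold for $\limsup_{t\to\infty}(\mathbb E|X_t|^p)^{1/p}$.

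**Corollary 2.** Under (A1)–(A3), the smallest radius for which (5) can be made semi-asymptotically stable on average, in the sense of [1, Definition 2], has order
$$\varepsilon^{2s/(3s-2)}+(\varepsilon^2\delta)^{s/(3s-1)}.$$
This is $o(\varepsilon^{2/3})$, whatever the degree of non-holonomy.

## V. Case study

**The non-holonomic integrator.** The experiment in [1] uses the model $\dot x=(u_1,\,u_2,\,x_1u_2-x_2u_1)$. It is left-invariant, with $s=2$ and $k=1$. To check (A2), use a radial move if $|(x_1,x_2)|\ge|x|/2$. Otherwise use a square loop, which changes only $x_3$. With $\sigma$ as in (A1), the optimal radii have the following orders.

| | Bounded noise | Brownian noise |
|---|---|---|
| $p=1$ | $\varepsilon+(\varepsilon\delta)^{2/3}$ | $\varepsilon+(\varepsilon^2\delta)^{2/5}$ |
| $p\ge2$ | $\varepsilon+(\varepsilon\delta)^{1/2}$ | $\varepsilon+(\varepsilon^2\delta)^{1/3}$ |

It was observed in [1] that faster sampling eventually stops helping. For an optimal controller, this happens at $\delta\asymp\sqrt\varepsilon$ for the mean and at $\delta\asymp\varepsilon$ for the mean square.

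**A system with several loop sizes.** Consider the filiform Lie algebra [12] whose non-zero brackets are
$$[e_1,e_j]=e_{j+1}\quad(j=2,3,4),\qquad [e_2,e_5]=[e_4,e_3]=e_6.$$
Let $g_1,g_2$ agree near the origin with the left-invariant fields $e_1,e_2$, and extend them as in Remark 3. Here $s=5$ and $k=3$. We claim that
$$\beta(p)=\begin{cases}p(p+1)/(4p+1),&1\le p\le2,\\ p/3,&2\le p\le3,\\ p-2,&p\ge3.\end{cases}$$

The last line follows from (4), so let $1\le p\le3$. The direction $e_6$ is produced only by chains of length five and by brackets $Y=[A,B]$ with factors of lengths two and three. Lemma 1(c) gives
$$w_A(\kappa)=\max\{1,\kappa+1-p\},\qquad w_B(\kappa)=\max\Big\{1,\min\Big\{\kappa+2-p,\frac{3\kappa}{p+1}\Big\}\Big\}.$$
Their sum is at least $\kappa$, so $\theta=\kappa/\kappa'$ is optimal in (2). Therefore
$$\beta_Y=\max_{\kappa'}\frac{\kappa'}{w_A(\kappa')+w_B(\kappa')}.$$
The ratio is non-decreasing up to $\kappa'=p$ and non-increasing afterwards. Its value at $p$ is the one claimed. This value is at least $(p+1)/5$, the exponent of chains of length five. It is at most $(p+1)/4$, at which $e_1,\dots,e_5$ are already available. The claim follows.

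For $1<p<3$, the exponent lies strictly between the bounds (4). Take $p=2$ and an error $r$ in the direction $e_6$. The maneuver uses loops of size $r^{1/3}$ for $A$ and much larger loops, of size $r^{2/9}$, for $B$. With Brownian noise and fast sampling, the optimal root-mean-square radius has order $\varepsilon^{3/5}$.

## VI. Conclusion

For driftless systems satisfying (A1)–(A3), one recursion over Lie brackets gives the order of the optimal attraction radius for every moment $p\ge1$ under fast sampling. For slower sampling, matching bounds were obtained when $p=1$ or $s=k+1$. The remaining slow-sampling cases, singular targets and systems with drift are not settled here.

## Appendix

### A. Weights

**Lemma 1.** Let $p\ge0$, and let $Y$ have length $\ell$ and depth $d$.

(a) The function $w_Y$ is continuous and non-decreasing, with $w_Y(p+1)=\ell$. Also $w_{[A,B]}\le w_A+w_B$.

(b) If $\beta_Y\le\kappa<\kappa'\le p+1$ and $\kappa/\kappa'\le\theta\le1$, then
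$$w_Y(\kappa)-\kappa\le\theta\,(w_Y(\kappa')-\kappa').$$

(c) Put $u_d(\kappa):=\min\{\kappa+d-p,\ \kappa(d+1)/(p+1)\}$. Then $w_Y\ge\max\{1,u_d\}$, with equality for chains. Moreover,
$$\max\Big\{p+1-d,\frac{p+1}{\ell}\Big\}\le\beta_Y\le\max\Big\{p+1-d,\frac{p+1}{d+1}\Big\},$$
and $\beta_Y=(p+1)/\ell$ if $p\le1$.

*Proof.* (a) Argue by induction. The admissible set in (2) is compact, varies continuously with $\kappa$ and shrinks as $\kappa$ grows. The pair $(\kappa',\theta)=(\kappa,1)$ is always admissible, and it is the only admissible pair at $\kappa=p+1$.

(b) Since $w_Y(\kappa')>1$, this value is attained in (2) at some pair $(\kappa'',\theta')$. The pair $(\kappa'',\theta\theta')$ is admissible for $\kappa$. Hence
$$w_Y(\kappa)\le\max\{1,\ \kappa+\theta(w_Y(\kappa')-\kappa')\}.$$
Suppose the second entry were less than $1$. It would remain so for a slightly larger $\tilde\kappa$ and $\tilde\theta=\max\{\theta,\tilde\kappa/\kappa'\}$. This would give $w_Y(\tilde\kappa)=1$, contradicting $\tilde\kappa>\beta_Y$.

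(c) Take $\kappa'=p+1$ and the two extreme values of $\theta$. This gives $w_Y\le\max\{1,u_{\ell-1}\}$, so $\beta_Y\ge(p+1)/\ell$. If $d<p+1$, induction with $\kappa'=p+2-d$ and $\theta=1$ gives $w_Y(p+1-d)=1$.

For the other direction, note that $u_0\le1$ and $u_d\le u_{d-1}+1$. Considering the two signs of $d-p$ shows that
$$\kappa+\theta\,(u_d(\kappa')-\kappa')\ge u_d(\kappa)$$
for every admissible pair. If $Y=[A,B]$, then $w_A+w_B\ge u_{d-1}+1\ge u_d$ by induction. Hence $w_Y\ge u_d$, which gives the upper bound on $\beta_Y$.

If $p\le1$, the same induction works with $\kappa\ell/(p+1)$ in place of $u_d$. This function is additive under brackets, and it is at least $\kappa$ when $\ell\ge2$. ∎

Every spanning family contains a bracket of depth at least $k$ and a bracket of length at least $s$. Thus (c) proves (4) and the formula for $\beta(p)$ when $p\le1$. Since $k\ge1$, it follows for $p\ge1$ that
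$$\beta(p-\alpha)\le p,\quad\text{with strict inequality if }\alpha>0. \tag{6}$$

### B. Decay

#### 1) Maneuvers

In Lemmas 2 and 3, the $g_i$ are replaced by compactly supported fields that agree with them on the unit ball. Error terms for maps are measured in the $C^2$ norm. Two standard facts are used.

**(F1)** For each $M$ there are real numbers $a_1,b_1,\dots,a_J,b_J$ such that
$$e^{a_1aA}\circ e^{b_1bB}\circ\dots\circ e^{a_JaA}\circ e^{b_JbB}=e^{ab[A,B]}+O\big((|a|+|b|)^M\big).$$
Indeed, the free nilpotent group of step $M$ on two generators is generated by the two corresponding one-parameter subgroups. The Campbell–Hausdorff formula transfers an identity in this group to the Taylor expansions of the flows in $(a,b)$. See [4, Appendix A], and [10] for explicit formulas.

**(F2)** Suppose $P=e^{tY/N}+O(\eta)$, where $|t|\le1$ and $N\eta\le1$. Then $P^i=e^{itY/N}+O(N\eta)$ for $i\le N$. Indeed, $e^{-itY/N}\circ P^i$ is a composition of $i$ maps $e^{-(j+1)tY/N}\circ P\circ e^{jtY/N}$, each of the form $\mathrm{id}+O(\eta)$.

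**Lemma 2.** Fix a bracket $Y$, a number $\kappa\in(0,p+1]$ and $K,M\ge1$. For small $f>0$ and $|t|\le Kf^{w_Y(\kappa)}$, there are finitely many moves and numbers $h_i\ge f$ such that:

(a) the composition of the moves is $e^{tY}+O(f^M)$;

(b) the $i$-th move has length at most $Ch_i$, and throughout that move the flow accumulated from the start is $\mathrm{id}+O(h_i)$;

(c) $\sum_ih_i^{p+1}\le Cf^\kappa$.

*Proof.* For a generator, use one move and $h_1=f$.

For $Y=[A,B]$, take a minimizing pair $(\kappa',\theta)$ in (2). Put $f'=f^\theta$ and $N=\lceil f^{\kappa-\theta\kappa'}\rceil\le2f^{\kappa-\theta\kappa'}$. By (2), we can write
$$t/N=ab,\qquad a=f'^{\,w_A(\kappa')},\qquad |b|\le Kf'^{\,w_B(\kappa')}.$$
Apply (F1), and realize each factor by the induction hypothesis at $(f',\kappa')$. The resulting cycle approximates $e^{tY/N}$ to any prescribed power of $f$, and its sum in (c) is at most $Cf^{\theta\kappa'}$.

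Repeat the cycle $N$ times. Then (c) holds, and (F2) gives (a). At the start of each cycle the accumulated flow is $\mathrm{id}+O(f)$. The completed factors of the cycle add $O(f')$, and the current factor adds $O(h_i)$. Since $h_i\ge f'\ge f$, (b) follows. ∎

For (C2), put $\Psi(a)=a^{\beta(p)}$ and $r=r_0$. For (C3), put $\Psi(a)=\max_\alpha\delta^\alpha a^{\beta(p-\alpha)}$ and $r=\max_\alpha r_\alpha$. In both cases $r^{p+q}=\varepsilon^q\Psi(r)$, and $r\to0$ uniformly in $\delta$ as $\varepsilon\to0$. By (6),
$$T_*:=(r/\varepsilon)^q\ge1,\qquad \Psi(a)\le a^pT_*\quad\text{for }a\ge r. \tag{7}$$

**Lemma 3.** There is $a_0\in(0,1/4]$ with the following property. If $r\le a=|x|\le a_0$, some sampled control of duration $\tau\le CT_*$ has a noise-free flow $\varphi_t$ with
$$|\varphi_\tau(x)|\le Ca^2,\qquad\int_0^\tau|\varphi_t(x)|^p\,dt\le Ca^pT_*,\qquad\|\varphi_t-\mathrm{id}\|_{C^2}\le\tfrac14.$$

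*Proof.* Since there is no drift, a move of length $t$ is realized exactly by a constant control held for a whole number of periods, in time at most $C(t+\delta)$. By (7), it suffices to find moves that take $x$ to $O(a^2)$ and satisfy Lemma 2(b), with small $h_i\ge a$ and
$$\sum_ih_i^p(h_i+\delta)\le C\Psi(a). \tag{8}$$
Given brackets $Y_1,\dots,Y_n$ that form a basis at $0$, solve $\sum t_jY_j(0)=-x$. Then $|t_j|\le Ca$, and the composition of the flows $e^{t_jY_j}$ takes $x$ to $O(a^2)$.

For (C2), choose the basis with $\beta_{Y_j}\ge\beta(p)$. Apply Lemma 2 with $f=a$, $\kappa=\beta(p)$ and $M=2$. Since $\delta\le r\le h_i$, (8) follows from Lemma 2(c). The same bound shows that the $h_i$ are small.

For (C3), choose brackets of length at most $s$. Given $\rho\in[a,a^{1/s}]$, let $N=\lceil a/\rho^s\rceil$. Realize $e^{t_jY_j/N}$ by Lemma 2 with $f=\rho$, $\kappa=p+1$ and $M=2s$. This takes a bounded number of moves, with $h_i\asymp\rho$. Repeat them $N$ times and use (F2). Up to a constant, the sum in (8) is at most
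$$a\rho^{p-s}\max\{\rho,\delta\}=\max_{\alpha\in[0,1]}a\,\delta^\alpha\rho^{p+1-\alpha-s}.$$
The logarithm of the expression being maximized is affine in each of $\alpha$ and $\log\rho$. By the minimax theorem, the minimum over $\rho$ equals
$$\max_\alpha\ \delta^\alpha a^{\max\{p-\alpha+2-s,\ (p-\alpha+1)/s\}}.$$
By part A, this is $\Psi(a)$ when $p=1$ or $s=k+1$. ∎

#### 2) A Lyapunov function

Let $\mathfrak E$ denote the supremum over noise paths for (1), and the expectation for (5). Write $\|\xi\|=(\mathfrak E|\xi|^{p+q})^{1/(p+q)}$.

**Lemma 4.** In the situation of (C2) or (C3), for small $\varepsilon$, there are a number $\lambda\le Cr^p$, a feedback $\mu$ and a continuous function $L$ bounded below, such that under $\mu$
$$\mathfrak E\Big[L(X_\delta)+\int_0^\delta(|X_t|^p-\lambda)\,dt\Big]\le L(x)\qquad\text{for all }X_0=x. \tag{9}$$

*Proof.* Let $W(x)=|x|^{p+q}/\varepsilon^q$. For $a=|x|$ we have $W(x)=(a/r)^qa^pT_*$. We first find, for each $x$, a sampled control and a stopping time $\tau'\le CT_*$ with values in $\{\delta,2\delta,\dots\}$ such that
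$$\mathfrak E\Big[W(X_{\tau'})+\int_0^{\tau'}(|X_t|^p-\lambda)\,dt\Big]\le W(x). \tag{10}$$
Let $K$ be a large constant.

*Case $Kr\le a\le a_0$.* Use the control from Lemma 3. Stop at $\tau$, or at the first sampling instant after $X$ leaves the unit ball, whichever comes first.

Before the exit, $\varphi_t^{-1}(X_t)$ is moved only by the noise. For (1), its velocity is $O(\varepsilon)$. For (5), Itô's formula gives diffusion $O(\varepsilon)$ and drift $O(\varepsilon^2)$. Since $\varepsilon\tau^{1/q}\le Cr$, the maximal deviation $|X_t-\varphi_t(x)|$ before the exit has norm at most $Cr$. For (5), this uses the Burkholder–Davis–Gundy inequality.

An exit requires a deviation of at least $1/2$. It is therefore impossible for (1), and it has probability at most $Cr^{p+q}$ for (5). After an exit at most one period remains, during which the conditional moments of $\sup|X_t|$ are bounded. Hence $D:=\sup_{t\le\tau'}|X_t-\varphi_t(x)|$ satisfies
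$$\|D\|\le Cr,\qquad |X_{\tau'}|\le Ca^2+2D.$$
The left side of (10) is thus at most
$$(Ca^2+Cr)^{p+q}/\varepsilon^q+Ca^pT_*.$$
Each term is at most $W(x)/2$ if $a_0$ is small and $K$ is large. Fix such $a_0$ and $K$.

*Case $a<Kr$.* Apply $U=0$ for a time $\tau'\in[T_*,2T_*]$. Then $\|\sup_t|X_t|\,\|\le Cr$. The terminal and running costs are both at most $Cr^p\tau'$. Choose $\lambda=Cr^p$ large enough to cover them.

*Case $a>a_0$.* Use the moves from (A2). Their duration is bounded, so Grönwall's inequality bounds the norm of the deviation by $C\varepsilon$. For small $\varepsilon$, the left side of (10) is at most $(a-c/2)^{p+q}/\varepsilon^q+Ca^p\le W(x)$.

It remains to remove the memory, which is a standard dynamic programming step [15]. Define
$$(\mathcal TV)(x)=\min_{u\in\mathbb U}\mathfrak E\Big[V(X_\delta)+\int_0^\delta(|X_t|^p-\lambda)\,dt\Big],$$
$$V_0=W,\qquad V_{j+1}=\min\{W,\mathcal TV_j\}.$$
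The $V_j$ are continuous, have polynomial growth, decrease with $j$, and satisfy $V_j\ge-j\lambda\delta$. Backward induction and (10) give $\mathcal TV_N\le W$ once $N\delta\ge CT_*$. Thus $L:=V_{N+1}=\mathcal TV_N$ satisfies $L\ge\mathcal TL$. Let $\mu$ be a Borel minimizer in $\mathcal TL$, which exists by continuity and the compactness of $\mathbb U$. ∎

### C. Obstruction to attraction

**Lemma 5.** Let $p\ge0$, $\beta=\beta(p)$ and $q\in\{1,2\}$. There is a smooth function $y_n$ near the origin, with $y_n(0)=0$ and $\nabla y_n(0)\ne0$, such that for every small $r>0$ some smooth compactly supported $\Phi$ satisfies:

(a) $\Phi=(y_n/r)^q$ for $|x|\le cr$;

(b) $|\nabla\Phi|\le C/r$ and $|\nabla^2\Phi|\le C/r^2$;

(c) $|g_i\Phi(x)|\le Cr^{-\beta}\max\{|x|,r\}^p$ for all $x$ and $i$.

*Proof.* **Coordinates.** Let $p+1=\beta_1>\dots>\beta_J=\beta$ be the values of $\kappa$ at which $\dim\mathcal E^p_\kappa(0)$ jumps. Write $\mathcal E_l=\mathcal E^p_{\beta_l}$, $n_l=\dim\mathcal E_l(0)$ and $n_0=0$. An index $j$ has *level* $l$ if $n_{l-1}<j\le n_l$.

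By (A3), we can choose brackets $Y_j$, with $\beta_{Y_j}=\beta_l$ at level $l$, such that $Y_1,\dots,Y_{n_l}$ is a frame of $\mathcal E_l$ near $0$. Also by (A3), every bracket with $\beta_Y>\beta_{l+1}$ takes values in $\mathcal E_l$ near $0$. Define coordinates by
$$x=e^{y_1Y_1}\circ\dots\circ e^{y_nY_n}(0).$$
Put $b_l=r^{\beta/\beta_l}$, so that $b_1>\dots>b_J=r$. Let $Q$ be the box in which $|y_j|\le2b_l$ for every $j$ of level $l$.

Fix $x\in Q$ and $i$, and set
$$h=\max\{|x|,r\},\qquad f_l=\min\{h,b_l\},\qquad m_l=h^pf_l^{-\beta_l}.$$
For small $r$ we have $h<1$. Then $f_l$ is non-increasing in $l$, while $f_l^{\beta_l}=\min\{h^{\beta_l},r^\beta\}$ is non-decreasing. At level $l$ we have $|y_j|\le Cf_l$. We will show that
$$|g_iy_j(x)|\le Cm_lf_l\qquad\text{for }j\text{ of level }l. \tag{11}$$

Let $\pi_j$ set the first $j$ coordinates to zero, and put $v_j=D\pi_j(x)g_i(x)$. This is a vector at $\pi_j(x)$. Its first $j$ coordinates vanish, and the others are those of $g_i(x)$. Differentiating $\pi_{j-1}=e^{y_jY_j}\circ\pi_j$ gives
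$$v_j=De^{-y_jY_j}\,v_{j-1}-(g_iy_j)(x)\,Y_j(\pi_jx). \tag{12}$$

Call a vector at a point $z$ *$l$-small* if it has the form
$$\sum_Yt_YY(z),\qquad |t_Y|\le Cm_lf_l^{\,w_Y(\beta_l)}.$$
The sum runs over a finite family of brackets independent of $x$ and $r$. The family and the constant may grow at each of the finitely many steps below. An $l$-small vector has norm $O(m_lf_l)$. Conversely, a vector of norm $O(m_lf_l^s)$ is $l$-small, because the brackets of length at most $s$ span and have weights at most $s$.

We prove by induction that $v_{j-1}$ is $l$-small for each $j$ of level $l$. This implies (11). The vector $v_0=g_i(x)$ is $1$-small, because $m_1f_1=(h/f_1)^p\ge1$.

**Within a level.** Let $j$ have level $l$, and let $v_{j-1}$ be $l$-small. Then (11) holds for $j$. Since $w_{Y_j}(\beta_l)=1$, the last term in (12) is $l$-small. For the first term, Taylor's formula gives
$$De^{-y_jY_j}\,Y(\pi_{j-1}x)=\sum_{a<s}\frac{y_j^a}{a!}\,(\mathrm{ad}_{Y_j}^aY)(\pi_jx)+O(f_l^s).$$
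By Lemma 1(a), the weight of $\mathrm{ad}^a_{Y_j}Y$ at $\beta_l$ is at most $a+w_Y(\beta_l)$. Since $|y_j|\le Cf_l$, the first term is $l$-small too. Hence $v_j$ is $l$-small.

**Passing to the next level.** Let $l<J$, and write the $l$-small vector $v_{n_l}$ as $v'+v''$. Here $v'$ collects the brackets with $\beta_Y>\beta_{l+1}$, so $v'\in\mathcal E_l$.

Define $\theta$ by $f_l=f_{l+1}^\theta$. The two monotonicity properties above give $\beta_{l+1}/\beta_l\le\theta\le1$. For each bracket in $v''$, Lemma 1(b) with $\kappa=\beta_{l+1}$ and $\kappa'=\beta_l$ yields
$$m_lf_l^{\,w_Y(\beta_l)}\le m_{l+1}f_{l+1}^{\,w_Y(\beta_{l+1})}.$$
Thus $v''$ is $(l+1)$-small.

The forms $dy_1,\dots,dy_{n_l}$ vanish on $v'+v''$, and near the origin they restrict to a coframe of $\mathcal E_l$. Therefore
$$|v'|\le C|v''|\le Cm_{l+1}f_{l+1}.$$
Expand $v'$ in $Y_1,\dots,Y_{n_l}$. All of these have weight $1$ at $\beta_{l+1}$, so $v'$ is $(l+1)$-small as well. This completes the induction and proves (11).

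**The function.** Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\xi_j=y_j/b_l$ at level $l$, and
$$\Phi=\xi_n^q\prod_j\chi(\xi_j),$$
extended by zero outside $Q$. Properties (a) and (b) follow from $b_l\ge r$.

If $\partial\Phi/\partial\xi_j\ne0$, then $j=n$ or $|y_j|\ge b_l$. In both cases $h\ge cb_l$, so $f_l\asymp b_l$. Now (11) gives
$$|g_i\xi_j|\le Ch^pb_l^{-\beta_l}=Ch^pr^{-\beta},$$
which proves (c). ∎

**Lemma 6.** Let $p\ge1$. Consider either (1) with $\sigma Z$ equal to a constant vector $v$, or (5) with $v:=0$. On every sampling interval $I$,
$$\mathbb E(\delta|U|)^p\le\frac C\delta\int_I\mathbb E|X_t|^p\,dt+C(\delta|v|)^p.$$

*Proof.* Take $I=[0,\delta]$. Let $\mathbb E_0$ condition on the information at time $0$, including $U$. For $t\le\delta/2$,
$$\mathbb E_0[X_{t+\delta/2}-X_t]=\frac\delta2\big(G(0)U+v\big)+O\Big(\int_I\mathbb E_0|X_{t'}|\,dt'\Big).$$
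Use $|G(0)U|\ge c|U|$, average over $t\in[0,\delta/2]$, and apply Jensen's inequality. ∎

### D. Proofs of Theorems 1 and 2

**(C1)** Put $\beta'=\beta(p-\alpha)$ and $r=\eta r_\alpha$, where $\eta$ is a small constant. Take $\Phi$ from Lemma 5, applied with $p-\alpha$ in place of $p$.

For (1), choose $Z=\sigma^\top(\sigma\sigma^\top)^{-1}v$ with $v=c\varepsilon\nabla y_n(0)$. This noise is admissible for small $c$. The contribution of the noise to the drift of $\Phi(X_t)$ is $v\cdot\nabla\Phi$ for (1), and $\frac{\varepsilon^2}2\operatorname{tr}(\sigma\sigma^\top\nabla^2\Phi)$ for (5). By Lemma 5(a) and (b), it is at least $c(\varepsilon/r)^q$ for $|x|\le cr$, and at least $-C(\varepsilon/r)^q$ elsewhere. Hence it is everywhere at least
$$(\varepsilon/r)^q\big(c-C|x|^p/r^p\big).$$

By Lemma 5(c) and (3), the drift of $\delta^\alpha r^{\beta'}\Phi(X_t)$ is therefore at least
$$\Lambda\,(cr^p-C|X_t|^p)-C\delta^\alpha|U_t|\max\{|X_t|,r\}^{p-\alpha},\qquad\Lambda:=\eta^{-(p+q-\beta')}.$$
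Since $\mathbb U$ is bounded, Young's inequality bounds the subtracted term by $C(r^p+|X_t|^p+(\delta|U_t|)^p)$. The last summand is not needed when $\alpha=0$.

By (6), we can fix $\eta$ so small that $\Lambda cr^p$ exceeds the term $Cr^p$ by at least $r^p$. The function $\Phi$ is bounded, so its expected drift has time average zero. Together with Lemma 6, this gives
$$r^p\le CR_p^p+C(\varepsilon\delta)^p.$$
The last term occurs only for $q=1$ and $\alpha>0$. In that case (6) gives $\varepsilon\delta=o(r_\alpha)$, uniformly in $\delta$. This proves (C1).

**(C2), (C3)** Sum (9) over $N$ sampling intervals:
$$\mathbb E\int_0^{N\delta}|X_t|^p\,dt\le L(X_0)-\inf L+\lambda N\delta.$$
Hence $R_p^p\le\lambda\le Cr^p$.

In (C3), the function $\alpha\mapsto\beta(p-\alpha)$ is affine, except for a possible break at $\alpha=p-k$. On each piece $\log r_\alpha$ is linear-fractional, and hence monotone. This locates the maximum.

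**The pointwise bound in Theorem 2.** Under the feedback $\mu$, let $\omega(x)=\delta^{-1}\mathbb E_x\int_0^\delta|X_t|^p\,dt$. Then $\omega(x)\to\infty$ as $|x|\to\infty$.

A diffusion with Lipschitz drift and a bounded, Lipschitz, uniformly elliptic diffusion coefficient has a transition density with a Gaussian lower bound [13, Theorem 1.2]. Here the bound is uniform in $u\in\mathbb U$. Thus the chain $X_{j\delta}$ is irreducible and aperiodic, and bounded sets are small.

By (9), the function $V=2(L-\inf L)/\delta$ satisfies
$$\mathbb E_xV(X_\delta)\le V(x)-(1+\omega(x))+b\,\mathbb I_S(x)$$
for a constant $b$ and a bounded set $S$. Under these conditions, the $f$-norm ergodic theorem [14, Theorem 14.0.1] shows that $\mathbb E\,\omega(X_{j\delta})$ converges. By the time-average bound, its limit is at most $\lambda$.

For $t,t'$ in the $j$-th sampling interval, (5) and Lemma 6 give
$$\mathbb E|X_t-X_{t'}|^p\le C\,\mathbb E\,\omega(X_{j\delta})+C\varepsilon^p.$$
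Average over $t'$ and use $\varepsilon\le r$. This gives $\limsup_t\mathbb E|X_t|^p\le Cr^p$.

The radii in Corollaries 1 and 2 follow by substituting the values of $\beta$ from part A into (3). ∎
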